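# Critical slowing down in population annealing: a lower bound for weighted averages in the two-dimensional Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted averages over independent population annealing runs are asymptotically unbiased, which suggests that missing equilibration can be paid for with more replicas or more runs. We prove a limit to this exchange at a critical point. Consider the $L\times L$ Ising ferromagnet with checkerboard Metropolis or heat-bath updates. Fix $0<\eta<2$, put $K=\lfloor L^{\eta/1001}\rfloor$, and take $M$ runs of population size $R$ with $MR\le e^{K/2}$. The schedule is chosen in advance and has steps of at most $K/L$ near the transition, but is otherwise arbitrary. Suppose that at most $L^{2-\eta}$ sweeps are spent in a window of width of order $K^9/L$ leading up to the critical point. Then, for large $L$ and with probability at least $1-e^{-K}$, every run underestimates the partition function by a factor of at least $e^K$ at one end of the window. At constant population size, runs that are accurate on entry leave the window without a single replica whose magnetization is of the critical order, so no choice of non-negative weights can repair them. The result is asymptotic, and the constants are not optimized.

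## I. INTRODUCTION

Parallel computers make it cheap to simulate many copies of a system, but they do little to lengthen the history of each copy. A basic question about any population method is therefore how much sequential time it can replace by sheer numbers. The question is most pressing at a continuous phase transition, where local dynamics becomes slow.

Population annealing (PA) [1,2] cools a population of $R$ replicas, alternating resampling with Markov chain updates. Machta [2] showed how to combine $M$ independent runs by means of their free-energy estimates, and the resulting errors were studied in Refs. [3,4]. Ebert, Gessert and Weigel [5] extended the scheme to further observables and proved its convergence as $M\to\infty$ for a fixed finite system without equilibration steps. In their simulations of the two-dimensional Ising ferromagnet, a bias appears at the critical point and is then reduced by weighted averaging. They fitted this reduction to a law $M^{-b}$, with $b$ between about $1/3$ and $1$. This leaves open whether polynomially many replicas and runs can lower the power of $L$ in the number of sweeps needed to reach the critical point.

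Existing bounds do not settle the matter. Finite-sample guarantees such as those of Ref. [6] assume a bound on the mixing time, and Machta and Ellis [7] analyzed a two-well model. Lower bounds for sequential Monte Carlo are known for kernels that either stay put or draw an exact sample [8] and for constructed worst cases [9]. The cost of averaging independent particle filters over long horizons is discussed in Ref. [10], and the sample size needed for importance sampling in Ref. [11].

The closest earlier result concerns a single Markov chain. Improving on the bound $z\ge7/4$ [12], Masaoka, Soejima and Watanabe [13] proved that the dynamical exponent of reversible continuous-time Ising dynamics satisfies $z\ge2$. This is the best published rigorous bound known to us; numerically, $z\approx2.167$ [14]. It does not carry over to PA, for three reasons. Resampling and weighting amplify extremely rare trajectories, which a spectral gap does not control. The temperature may change after every sweep. Finally, the checkerboard Metropolis sweep used in Ref. [5] is not reversible, and some of its moves are deterministic.

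Here we overcome these three obstacles. For schedules fixed in advance, we show that runs which enter the critical window accurately need $L^{2-o(1)}$ sweeps to cross it, even when $MR=\exp(L^{o(1)})$. We are not aware of an earlier proof of critical slowing down for PA in a finite-dimensional lattice model.

Section II recalls the algorithm, and Sec. III collects equilibrium properties of the model. The lower bound is stated and proved in Sec. IV, using a dynamical estimate that is established in Sec. V. Section VI summarizes the result and its limits. Two appendices contain the supporting calculations.

## II. ALGORITHM

### A. General framework

Let $\Gamma$ be a finite state space, $\rho_\beta=e^{-\beta H}/Z(\beta)$ and $F(\beta)=-\beta^{-1}\ln Z(\beta)$. Averages over $\rho_\beta$ are written $\langle\cdot\rangle_\beta$. Given a schedule $\beta_0<\dots<\beta_f$, a run starts from $R_0=R$ independent samples of $\rho_{\beta_0}$ and performs the following steps for $i=1,\dots,f$.

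(i) From the current states $\gamma^{(j)}$, compute

$$
Q_i=\frac1{R_{i-1}}\sum_j e^{-(\beta_i-\beta_{i-1})H(\gamma^{(j)})},\qquad
\tau_i^{(j)}=\frac{R\,e^{-(\beta_i-\beta_{i-1})H(\gamma^{(j)})}}{R_{i-1}Q_i}.
$$

(ii) Replace replica $j$ by a random number of copies whose mean, given the past, is $\tau_i^{(j)}$. Call the new population size $R_i$.

(iii) Update each replica with a Markov kernel that preserves $\rho_{\beta_i}$.

(iv) Record the empirical distribution $\widehat\rho_i$ and

$$
\widehat Z_i=Z(\beta_0)\prod_{k=1}^i\frac{R_k}{R}Q_k,\qquad Y_i=\frac{\widehat Z_i}{Z(\beta_i)}. \tag{1}
$$

If the population dies out, we set $\widehat Z_i=0$. Step (ii) includes nearest-integer resampling, as well as size-preserving schemes such as multinomial and systematic resampling. For the latter, $\widehat Z_i=e^{-\beta_i\widehat F_i}$ with the usual free-energy estimator $\widehat F_i$.

### B. Expected weight of a set of lineages

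Given the past, step (ii) multiplies $\widehat Z\widehat\rho(\gamma)$ on average by $e^{-(\beta_i-\beta_{i-1})H(\gamma)}$. Step (iii) acts on the mean of this measure through its kernel. Induction gives the standard identity [15]

$$
\mathbb E[Y_i\widehat\rho_i(\gamma)]=\rho_{\beta_i}(\gamma). \tag{2}
$$

Now fix a step $a<f$ and a set $A\subset\Gamma$. Let $\widehat\rho^A_f$ be the part of $\widehat\rho_f$ descending from replicas that were in $A$ at the end of step $a$. Suppose that the later updates are $P_1,\dots,P_n$, in this order, each reversible at its own temperature. A reversible kernel $P$ maps the measure $u\rho_\beta$ to $(Pu)\rho_\beta$. The same induction therefore yields

$$
\mathbb E[Y_f\widehat\rho_f^A(\gamma)]=\rho_{\beta_f}(\gamma)u(\gamma),\qquad u=P_n\cdots P_1\mathbf 1_A. \tag{3}
$$

## III. MODEL AND OBSERVABLES

### A. Ising ferromagnet and checkerboard updates

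We consider $N=L^2$ spins $s_x=\pm1$ on a periodic square lattice with even $L$. The Hamiltonian is $H=-\sum_{\langle x,y\rangle}s_xs_y+\text{const}$, and $\beta_c=\frac12\ln(1+\sqrt2)$.

For a sublattice color $\kappa\in\{\mathrm b,\mathrm w\}$, the *half-sweep* $P^\kappa_\beta$ applies the single-spin Metropolis rule to all sites of that color. Everything below also holds if the heat-bath rule is used instead. Each half-sweep is reversible with respect to $\rho_\beta$. A *sweep* is a black half-sweep followed by a white one.

### B. Critical window and energy

Throughout, $K$ and $T\ge0$ are integers satisfying

$$
K\ge\ln L,\qquad (T+1)K^{1000}\le L^2, \tag{4}
$$

and $L$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set

$$
I=\left[\beta_c-2K^9/L,\ \beta_c+K^9/L\right],\qquad \varepsilon=\exp(-K^{22}).
$$

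The additive constant in $H$ affects neither the algorithm nor $Y_i$. We show in App. A that it can be chosen such that, for all $\beta,\beta'\in I$,

$$
\left|\ln\frac{Z(\beta)}{Z(\beta')}\right|\le K^{20},\qquad \rho_\beta\big(|H|>K^{12}L\big)\le\varepsilon. \tag{5}
$$

Call a state *typical* if $|H|\le K^{12}L$. By Eq. (5), $|\langle H\rangle_\beta|\le2K^{12}L$, so typical states satisfy $|\partial_\beta\ln\rho_\beta|\le3K^{12}L$. Consequently,

$$
\langle g\rangle_{\beta'}\le e^{3K^{12}L|\beta-\beta'|}\langle g\rangle_\beta+\varepsilon\qquad\text{for } 0\le g\le1. \tag{6}
$$

### C. Block magnetizations

For a set $U$ of sites, let $S_U=\sum_{x\in U}s_x$, and let $m=N^{-1}|\sum_xs_x|$. Cut each lattice direction into $K^2$ intervals whose lengths differ by at most one. This gives $K^4$ *blocks* $B$, and we define

$$
\Psi=\max_B|S_B|,\qquad \psi=L^{15/8}K^{-6}.
$$

The observable $\Psi$ distinguishes the hot end of the window from the critical point:

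$$
\rho_\beta(\Psi>\psi)\le e^{-cK^2}\qquad\text{for }\beta\in I,\ \beta\le\beta_c-K^9/L, \tag{7}
$$

$$
\rho_\beta(\Psi\le2\psi)\le e^{-cK^4},\quad \langle m\rangle_\beta\ge cL^{-1/8}\qquad\text{for }0\le\beta-\beta_c\le K/L. \tag{8}
$$

Moreover, if $U$ lies in a square of side $4r$, $\beta\in I$ and $p\ge K^{20}$ is an integer, then

$$
\langle S_U^{2p}\rangle_\beta\le(Cp\,r^{15/4})^p. \tag{9}
$$

These estimates are also derived in App. A.

## IV. WEIGHTED AVERAGES

### A. Key ideas and free-energy weights

For runs $\mu=1,\dots,M$ with the same parameters, the free-energy weights of Ref. [5] are $w_i^{(\mu)}\propto\widehat Z_i^{(\mu)}$. At constant population size, the weighted estimators are

$$
\mathcal W[\widehat m_i]=\sum_\mu w_i^{(\mu)}\widehat m_i^{(\mu)},\qquad
\beta_i\big(\mathcal W[\widehat F_i]-F(\beta_i)\big)=-\ln\Big(\frac1M\sum_\mu Y_i^{(\mu)}\Big). \tag{10}
$$

By Eqs. (7) and (8), a lineage that contributes appreciably at the critical point must either start from a very rare state or increase $\Psi$ on the way. Our main technical result bounds the total weight of the second possibility.

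*Let $P_1,\dots,P_{2T}$ be the half-sweeps of $T$ sweeps performed at any non-decreasing sequence of inverse temperatures in $I$. Under condition (4), the function $u=P_{2T}\cdots P_1\mathbf 1_{\{\Psi\le\psi\}}$ satisfies*

$$
\big\langle u\,\mathbf 1_{\{\Psi>2\psi\}}\big\rangle_\beta\le\varepsilon^{1/3}\qquad\text{for all }\beta\in I. \tag{11}
$$

This is proved in Sec. V. We first derive its consequences.

### B. Lower bound

**Theorem.** Let $L$ be even and larger than an absolute constant. Consider $M$ runs of target population size $R$, with any unbiased resampling scheme, and an integer $K$ such that the following conditions hold.

(a) The schedule and the updates performed at each step are fixed in advance.

(b) For some step $a$, we have $K^9/L\le\beta_c-\beta_a\le2K^9/L$. Furthermore, $0\le\beta_f-\beta_c\le K/L$.

(c) Steps $a+1,\dots,f$ use checkerboard sweeps, $T$ per replica in total, distributed in any way. Earlier steps may use arbitrary invariant kernels.

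(d) $K\ge\ln(MRL)$ and $(T+1)K^{1000}\le L^2$.

Then, with probability at least $1-e^{-K}$, every run with $\widehat Z_a>e^{-K}Z(\beta_a)$ satisfies

$$
\widehat Z_f\le e^{-K}Z(\beta_f). \tag{12}
$$

If resampling preserves the population size, then on the same event every replica of every such run has, at $\beta_f$,

$$
m\le2K^{-2}L^{-1/8}\le CK^{-2}\langle m\rangle_{\beta_f}. \tag{13}
$$

The anneal may of course continue beyond $\beta_f$. Condition (b) can be met by any schedule that traverses $I$ in steps of at most $K/L$. Since energy fluctuations are at least of order $L$, this includes the usual choice of overlapping energy histograms. There is no upper limit on the number of resampling steps.

*Proof:* Since $M\le e^K$, it suffices to bound the exceptional probability of a single run by $e^{-2K}$. Put $A=\{\Psi\le\psi\}$.

We have $\mathbb E R_a\le R$, so $R_a\le Re^{4K}$ except with probability $e^{-4K}$. If, in addition, $Y_a>e^{-K}$ and some replica lies outside $A$ at step $a$, then $Y_a\widehat\rho_a(A^c)\ge e^{-6K}$. By Eqs. (2) and (7) and Markov's inequality, this has probability at most $e^{6K-cK^2}$. We may thus assume that all replicas are in $A$ at step $a$.

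In that case $Y_f=Y_f\widehat\rho^A_f(\Gamma)$. By Eqs. (3), (8) and (11), the right-hand side has mean

$$
\langle u\rangle_{\beta_f}\le e^{-cK^4}+\varepsilon^{1/3}.
$$

It therefore exceeds $e^{-K}$ with probability at most $e^{-4K}$. This proves Eq. (12).

Now let the population size be constant and $Y_a>e^{-K}$. If all replicas were typical at steps $a,\dots,i-1$, then $\prod_{k=a+1}^iQ_k\ge\exp(-3K^{21})$. Together with Eq. (5), this gives

$$
Y_i\ge\exp(-4K^{21}). \tag{14}
$$

Resampling creates no new states. Hence the first step $i\ge a$ with an atypical replica is either $a$ or one of the at most $T$ steps containing a sweep. Equation (14) still holds at that step. By Eqs. (2) and (5), such a step occurs with probability at most $(T+1)R\,e^{4K^{21}}\varepsilon$.

Otherwise, Eq. (14) holds for $i=f$. By Eqs. (3) and (11), a descendant of $A$ with $\Psi>2\psi$ is then present with probability at most $R\,e^{4K^{21}}\varepsilon^{1/3}$. Both probabilities are below $e^{-4K}$. Finally, $\Psi\le2\psi$ implies $m\le2K^4\psi/N$, which together with Eq. (8) gives Eq. (13). ∎

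### C. Decay of bias with increasing $M$

Let the population size be constant and assume (a)–(c). Fix $0<\eta<2$ and let

$$
K=\lfloor L^{\eta/1001}\rfloor,\qquad T\le L^{2-\eta},\qquad MR\le e^{K/2}.
$$

Then (d) holds for large $L$. With probability at least $1-e^{-K}$, one of the following occurs.

1. *Weighted averaging has already broken down at $\beta_a$.* Either $\beta_a(\mathcal W[\widehat F_a]-F(\beta_a))\ge K/2$, or two of the weights $w_a^{(\mu)}$ differ by a factor of at least $e^{K/2}$.

2. *It fails at $\beta_f$.* We have $\beta_f(\mathcal W[\widehat F_f]-F(\beta_f))\ge K$. Moreover, every convex combination of the $MR$ values of $m$, in particular $\mathcal W[\widehat m_f]$, is at most a fraction $CK^{-2}$ of the true magnetization.

Indeed, if the first alternative does not occur, Eq. (10) gives $Y_a^{(\mu)}>e^{-K}$ for all $\mu$, and the theorem applies to every run.

The first alternative is impossible if the runs start at $\beta_a$ from exact samples, that is, if $a=0$. The negative part of the free-energy error in Eq. (10) has mean at most $\mathbb EY_f=1$. Hence, for $a=0$ and $R\le e^{K/4}$,

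$$
\beta_f\,\mathbb E\big[\mathcal W[\widehat F_f]-F(\beta_f)\big]\ge K/2\qquad\text{for all }M\le e^{K/4}. \tag{15}
$$

Any bound on this bias of the form $\mathrm{poly}(L)\,M^{-b}$ that holds for all $M$ must therefore have $b=O(\ln L/K)$. In this setting, no positive decay exponent survives as $L\to\infty$.

Some stretched-exponential restriction on $MR$ is necessary. Take $a=0$, $f=1$ and no sweeps at all. Then the average of the $Y_f^{(\mu)}$ has variance at most

$$
\frac{Z(2\beta_f-\beta_a)Z(\beta_a)}{MR\,Z(\beta_f)^2}\le\frac{\exp(CK^{19})}{MR}
$$

by Eq. (A1) below. Thus $MR\ge\exp(K^{20})$ replicas give an accurate free energy.

## V. DYNAMICS IN THE CRITICAL WINDOW

It remains to prove Eq. (11). We divide $I$ into $n_0$ intervals of length $\omega$ and allow $\Psi$ to grow by $h$ in each of them, where

$$
n_0=300K^{21},\qquad \omega=\frac1{100K^{12}L},\qquad h=\frac\psi{n_0}.
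$$

We also set $p=K^{140}$, $\lambda=1/(2T+2)$ and $t_*=4p(T+1)$.

### A. A reference chain at constant temperature

For $\beta\in I$, let $(\gamma_t)$ be the stationary chain with the reversible kernel $\bar P=\frac12(P_\beta^{\mathrm b}+P_\beta^{\mathrm w})$. Then

$$
\mathbb P\Big(\max_{t\le t_*}|\Psi(\gamma_t)-\Psi(\gamma_0)|>h\Big)\le e^{-p}. \tag{16}
$$

The proof combines an exact identity at short times with a Chebyshev approximation. This device is due to Carne [16] and to Gosset and Huang [17], and it underlies Ref. [13]. We apply it to high moments of magnetization increments.

*Proof:* Let $r=\lceil(20pKt_*)^{1/2}\rceil$. By Eq. (4), $r\le LK^{-359}$. Partition the lattice by a grid into rectangular *cells* with sides between $2r$ and $4r$.

Fix a block $B$ and put $\Delta_U=S_{U\cap B}(\gamma_t)-S_{U\cap B}(\gamma_0)$ for each cell $U$. The moment of order $2p$ of the increment of $S_B$ is the sum, over all tuples of cells, of

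$$
\phi(t)=\mathbb E\prod_{i=1}^{2p}\Delta_{U_i}.
$$

Suppose first that some $U_i$ neither equals nor touches any other cell of the tuple, even at a corner. Its distance from the other cells then exceeds $2r$. We claim that $\phi(t)=0$ for $t\le r$.

Let $U^+$ be the set of sites within distance $r$ of $U_i$. Condition on the sequence of colors, and on the initial spins and the random numbers outside $U^+$. Information moves at most one lattice spacing per step, so this conditioning determines all factors except $\Delta_{U_i}$. For the same reason, $\Delta_{U_i}$ is unchanged if all updates outside $U^+$ are suppressed. The suppressed dynamics preserves the conditional Gibbs distribution in $U^+$. Hence $\Delta_{U_i}$ has conditional mean zero, which proves the claim.

Expanding the product and using the spectral theorem gives $\phi(t)=\int x^t\,d\nu(x)$, where $\nu$ is a signed measure on $[-1,1]$ of total variation at most $(2N)^{2p}$. By the claim, $\nu$ annihilates polynomials of degree at most $r$. Some such polynomial approximates $x^t$ on $[-1,1]$ to within $2e^{-r^2/2t}$ [16]. For $t\le t_*$, all tuples of this kind together therefore contribute at most

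$$
N^{2p}\cdot2(2N)^{2p}e^{-10pK}\le1.
$$

In each remaining tuple, the indices form at most $p$ connected groups of equal or touching cells. A rooted spanning forest on the indices can be chosen in at most $(2p)^{2p}$ ways. There are at most $(L/r)^2$ possible cells for each root and nine for every other index. So there are at most $(18p)^{2p}(L/r)^{2p}$ such tuples. By Hölder's inequality and Eq. (9), each contributes at most $(Cp\,r^{15/4})^p$. Altogether,

$$
\mathbb E\big[(S_B(\gamma_t)-S_B(\gamma_0))^{2p}\big]\le(Cp^3L^2r^{7/4})^p\le(CL^{15/4}K^{-208})^p\le(h/e)^{2p}.
$$

Markov's inequality and a union bound over the $K^4t_*\le e^p$ pairs $(B,t)$ give Eq. (16). ∎

### B. Dissipation and tied spins

Call a spin *tied* if its four neighbors sum to zero. The Metropolis rule flips a tied spin with certainty, so this move does not contract anything. We must show that such moves cannot carry the system quickly through state space.

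In the norm $\|g\|^2=\langle g^2\rangle_\beta$, define two distances:

- $e_\kappa(g)$ is the distance from $g$ to the functions that do not depend on the spins of color $\kappa$.
- $d_\kappa(g)$ is the distance from $g$ to the functions that are invariant under flips of *untied* spins of color $\kappa$.

Given the spins of the other color, $P=P_\beta^\kappa$ is a tensor product of self-adjoint stochastic $2\times2$ matrices. At untied sites, their second eigenvalue has modulus at most $e^{-4\beta}<1/2$. Hence

$$
\begin{aligned}
&\|Pg\|^2\le\|g\|^2-\tfrac34d_\kappa(g)^2, &&d_\kappa(Pg)\le d_\kappa(g),\\
&\|g-Pg\|\le2e_\kappa(g), &&\langle g(g-Pg)\rangle_\beta\le2e_\kappa(g)^2.
\end{aligned}\tag{17}
$$

In App. B we prove that, for $\beta\in I$, $0\le g\le1$ and $\Lambda=K^{116}$,

$$
e_{\mathrm b}(g)^2+e_{\mathrm w}(g)^2\le\Lambda\big[d_{\mathrm b}(g)^2+d_{\mathrm w}(g)^2\big]+\varepsilon. \tag{18}
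$$

The two function spaces do not depend on $\beta$, and the projections of such a $g$ onto them take values in $[0,1]$. By Eq. (6), changing $\beta$ within $I$ by at most $\omega$ thus changes each of $\|g\|^2$, $d_\kappa(g)^2$ and $e_\kappa(g)^2$ by at most a factor of two and an additive term $\varepsilon$. We use this freely below.

### C. Varying temperature

Let $[\beta,\beta+\omega]\subset I$. Let $P_1,\dots,P_n$, with $n\le2T$, be half-sweeps of alternating colors $\kappa_j$ at non-decreasing inverse temperatures $\beta^{(j)}$ in this interval. If $0\le u_0\le1$ and $u_j=P_ju_{j-1}$, then for every $y$,

$$
\big\langle u_n^2\mathbf 1_{\{\Psi>y+h\}}\big\rangle_{\beta+\omega}\le4\big\langle u_0^2\mathbf 1_{\{\Psi>y\}}\big\rangle_\beta+CN\varepsilon. \tag{19}
$$

We use Davies' method of weighted norms [18]. The weight is a potential of the reference chain, in the spirit of the cutoff functions of Barlow and Bass [19]. Related estimates for random walks with time-dependent conductances appear in Ref. [20].

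*Proof:* Unmarked norms and distances refer to $\beta^{(0)}=\beta$, and a subscript $j$ on a norm or an average refers to $\beta^{(j)}$.

*The weight.* Let $\tau$ be the hitting time of $\{\Psi>y+h\}$ for the reference chain at $\beta$, and set

$$
\Phi(\gamma)=e^{-p}+(1-e^{-p})\,\mathbb E_\gamma\big[(1+\lambda)^{-\tau}\big].
$$

Then $0<\Phi\le1$, $\Phi=1$ on $\{\Psi>y+h\}$, and $\bar P\Phi\le(1+\lambda)\Phi$. Since $(1+\lambda)^{-t_*}\le e^{-p}$, Eq. (16) gives $\langle\Phi\mathbf 1_{\{\Psi\le y\}}\rangle_\beta\le3e^{-p}$.

Let $\alpha=c_0/\Lambda$, where $c_0$ is a small absolute constant chosen below. By Jensen's inequality,

$$
\big\langle\Phi^{2\alpha}\mathbf 1_{\{\Psi\le y\}}\big\rangle_\beta\le(3e^{-p})^{2\alpha}\le\varepsilon. \tag{20}
$$

In sums over pairs $(\gamma,\gamma')$, write $g=g(\gamma)$, $g'=g(\gamma')$ and $q=\sqrt{\Phi(\gamma)/\Phi(\gamma')}$. The flux $\bar J=\rho_\beta(\gamma)\bar P(\gamma,\gamma')$ is symmetric, so

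$$
\sum\bar Jg'^2q^2\le(1+\lambda)\|g\|^2,\qquad
\sum\bar Jg'^2q=\tfrac12\sum\bar J\,(g'^2q+g^2/q)\ge\sum\bar Jgg'.
$$

Together with Eq. (17), this yields

$$
\sum\bar Jg'^2(q-1)^2\le2\langle g(g-\bar Pg)\rangle_\beta+\lambda\|g\|^2\le2X(g), \tag{21}
$$

where $X(g)=e_{\mathrm b}(g)^2+e_{\mathrm w}(g)^2+\lambda\|g\|^2$.

*Comparison of fluxes.* Let $J_j=\rho_{\beta^{(j)}}(\gamma)P_j(\gamma,\gamma')$. Call a pair *good* for step $j$ if $J_j\le4\bar J$. This is a symmetric condition. We claim that the other pairs have $J_j$-mass at most $2\varepsilon$.

Atypical $\gamma$ contribute at most $\varepsilon$. For typical $\gamma$, we have $\rho_{\beta^{(j)}}(\gamma)\le e^{0.03}\rho_\beta(\gamma)$, so a pair that is not good has $\ln(P_j/P_\beta^{\kappa_j})>1/2$. Given $\gamma$, this logarithm is a sum of at most $N$ independent single-site terms. The non-zero single-site probabilities have bounded logarithmic derivatives in $\beta$. Each term is therefore $O(\omega)$, and its mean, which is a relative entropy, is $O(\omega^2)$. Since $N\omega^2\le K^{-24}$, Hoeffding's inequality bounds the probability by $e^{-cK^{24}}\le\varepsilon$.

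*A majorant.* Put $g_0=\Phi^\alpha u_0$ and define

$$
g_j=\min\{1,\ P_jg_{j-1}+2\alpha D_j+v_j\},
$$

where

$$
D_j(\gamma)=\sum_{\gamma':\,\text{good}}P_j(\gamma,\gamma')\,g_{j-1}(\gamma')(q-1),\qquad
v_j(\gamma)=\sum_{\gamma':\,\text{not good}}P_j(\gamma,\gamma').
$$

Since $q^{2\alpha}\le1+2\alpha(q-1)$, induction gives $\Phi^\alpha u_j\le g_j\le1$. Also, $P_jg_{j-1}+2\alpha D_j\ge0$ and $\langle v_j\rangle_j\le2\varepsilon$. Write $X_j=X(g_j)$ and $\delta_j=d_{\kappa_j}(g_{j-1})^2$.

By the Cauchy–Schwarz inequality and Eq. (21), $\|D_j\|_j^2\le8X_{j-1}$. With $g=g_{j-1}$, symmetrization gives

$$
\langle gD_j\rangle_j=\tfrac12\sum_{\text{good}}J_j\,gg'(q-1)(1-1/q)\le\tfrac12\sum_{\text{good}}J_j\,g'^2(q-1)^2\le4X_{j-1}.
$$

Furthermore, $\min\{1,x+v\}^2\le x^2+3v$ for $x\ge0$ and $0\le v\le1$. Thus

$$
\|g_j\|_j^2\le\|P_jg\|_j^2+4\alpha\langle gD_j\rangle_j+4\alpha\langle(P_jg-g)D_j\rangle_j+4\alpha^2\|D_j\|_j^2+6\varepsilon.
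$$

Inserting these bounds and Eq. (17), we obtain

$$
\|g_j\|_j^2\le\|g_{j-1}\|_j^2-\tfrac38\delta_j+C\alpha X_{j-1}+C\varepsilon. \tag{22}
$$

*Absorbing the error.* We have $|g_j-P_jg_{j-1}|\le2\alpha|D_j|+v_j$. Hence Eq. (17) also gives

$$
d_{\kappa_j}(g_j)^2\le C(\delta_j+\alpha^2X_{j-1}+\varepsilon).
$$

The corresponding quantity for the other color is $\delta_{j+1}$. For $1\le j<n$, Eq. (18) therefore implies

$$
X_j\le C\Lambda(\delta_j+\delta_{j+1}+\alpha^2X_{j-1}+\varepsilon)+\lambda\|g_j\|^2.
$$

Let $G=\max_j\|g_j\|_j^2$. Then $X_0\le3G$ and $\|g_j\|^2\le2G+\varepsilon$, while $\lambda n\le1$. For small $c_0$, summing and absorbing the terms in $\alpha^2$ gives

$$
\alpha\sum_{j=0}^{k-1}X_j\le Cc_0\sum_{j=1}^k\delta_j+C\alpha G+Cn\varepsilon\qquad(k\le n). \tag{23}
$$

By Eq. (6) and $3K^{12}L\omega=0.03$, the changes of norm satisfy

$$
\sum_{j=1}^k\big(\|g_{j-1}\|_j^2-\|g_{j-1}\|_{j-1}^2\big)\le0.04\,G+n\varepsilon.
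$$

Now sum Eq. (22) up to $k$, and choose $c_0$ so small that the terms $\delta_j$ from Eq. (23) are absorbed. This gives

$$
G\le\|g_0\|^2+(0.04+C\alpha)G+Cn\varepsilon,
$$

and hence $G\le2\|g_0\|^2+Cn\varepsilon$.

The left-hand side of Eq. (19) is at most $2G+\varepsilon$, because $u_n\le g_n$ on $\{\Psi>y+h\}$. By Eq. (20), $\|g_0\|^2\le\langle u_0^2\mathbf 1_{\{\Psi>y\}}\rangle_\beta+\varepsilon$. This proves Eq. (19). ∎

To obtain Eq. (11), apply Eq. (19) to the $n_0$ intervals in turn, with $y=\psi,\psi+h,\dots$. The initial term vanishes. At the right end of $I$ we therefore have

$$
\langle u^2\mathbf 1_{\{\Psi>2\psi\}}\rangle\le C\,4^{n_0}N\varepsilon.
$$

By Eq. (6), this average is at most $e^{CK^{21}}\varepsilon\le\varepsilon^{2/3}$ at every $\beta\in I$. The Cauchy–Schwarz inequality now gives Eq. (11).

## VI. CONCLUSIONS

We have bounded how far weighted averaging can replace equilibration, for the ferromagnet and the update rule simulated in Ref. [5]. For large $L$ and under the conditions of the theorem, the following hold with high probability.

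(i) With $L^{2-\eta}$ sweeps in the critical window, none of a stretched-exponential number of runs estimates the partition function accurately at both ends. This holds for every unbiased resampling scheme.

(ii) At constant population size, runs that enter the window accurately produce no replica with a magnetization of the critical order. Their failure cannot be removed by better weights.

(iii) Both statements remain true if the runs are given exact equilibrium samples on entry.

The result has several limits. The power $1000$ in Eq. (4) makes it a statement about exponents, with no content at simulated lattice sizes. Adaptive schedules are not covered. We do not exclude that a run which is already wrong by a factor $e^K$ at $\beta_a$ recovers at $\beta_f$, which is why Sec. IV C has two alternatives. Finally, we expect the true exponent to be the dynamical exponent $z\approx2.167$, but we have proved only the exponent $2$.

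## APPENDIX A: EQUILIBRIUM ESTIMATES

*Deriving Eq. (5).* Take $H$ without an additive constant for the moment, and let $0.4\le\beta\le0.5$. Define $\nu(k)\ge0$ by

$$
\cosh\nu(k)=\cosh2\beta\coth2\beta-\cos k.
$$

For $\sigma\in\{0,1\}$, let $\mathsf C_\sigma$ and $\mathsf S_\sigma$ be the products of $2\cosh(L\nu(k)/2)$ and $2\sinh(L\nu(k)/2)$, respectively, over $k=\pi(2j+\sigma)/L$ with $0\le j<L$. Kaufman's formula [21] reads

$$
Z=\tfrac12(2\sinh2\beta)^{N/2}(\mathsf C_1+\mathsf S_1+\mathsf C_0\pm\mathsf S_0).
$$

The last bracket lies between $\mathsf C_1$ and $2(\mathsf C_0+\mathsf C_1)$. Since $\nu(k)\ge c|k|$ on $[-\pi,\pi]$, we have $\ln\mathsf C_\sigma=\frac L2\sum_k\nu(k)+O(1)$.

The function $\nu'^2$ is bounded by one and is rational of degree at most two in $\cos k$. So $\nu'$ has uniformly bounded variation, and by the trapezoidal rule, replacing the sum by an integral changes $\ln\mathsf C_\sigma$ by $O(1)$. Thus $\ln Z=N\varphi(\beta)+O(1)$ uniformly in $\beta$. Here $\varphi$ is Onsager's function [21], which is continuously differentiable and satisfies $0\le\varphi''\le C\ln(1/|\beta-\beta_c|)$.

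Now add $N\varphi'(\beta_c)$ to $H$. For $|t|\le L/30$, we obtain

$$
-C\le\ln\frac{Z(\beta_c+t/L)}{Z(\beta_c)}=\ln\langle e^{-tH/L}\rangle_{\beta_c}\le C(1+t^2)K. \tag{A1}
$$

This gives the first part of Eq. (5). For $|t|\le2K^9$, the Cauchy–Schwarz inequality then gives

$$
\langle|g|\rangle_{\beta_c+t/L}\le e^{C(1+t^2)K}\langle g^2\rangle_{\beta_c}^{1/2}. \tag{A2}
$$

A Chernoff bound with $t=\pm cK^{11}$ in Eq. (A1) yields $\rho_{\beta_c}(|H|>K^{12}L)\le e^{-cK^{23}}$. The second part of Eq. (5) follows from Eq. (A2).

*Known results on correlations.* Besides the Griffiths inequalities and the basic properties of the Fortuin–Kasteleyn (FK) representation, we use the following facts.

1. For a zero-field ferromagnet, $\langle S_U^{2k}\rangle\le(2k-1)!!\,\langle S_U^2\rangle^k$ [22]. In particular, $\rho(|S_U|>y)\le2\exp(-y^2/2\langle S_U^2\rangle)$.

2. At $\beta_c$, the central spin of an $n\times n$ box with plus boundary has mean at most $Cn^{-1/8}$. With free boundary, the total spin of the box has second moment at least $cn^{15/4}$. Both follow from Theorems 1.1 and 1.2 of Ref. [23]. Surrounding $x$ and $y$ by disjoint plus boxes shows that, on the torus, $\langle s_xs_y\rangle_\beta\le C(1+|x-y|)^{-1/4}$ for $\beta\le\beta_c$.

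3. In the plane, for $\beta<\beta_c$, the axial decay rate of correlations is $-\ln\tanh\beta-2\beta\ge2(\beta_c-\beta)$ [24]. By the Griffiths inequalities and reflection symmetry, $\langle s_0s_y\rangle\le e^{-2(\beta_c-\beta)\|y\|_\infty}$.

4. If $x$ lies outside a box $U$ around the origin, then $\langle s_0s_x\rangle\le\sum_{y\in\partial U}\langle s_0s_y\rangle_U^{\mathrm{free}}\langle s_ys_x\rangle$, where $\partial U$ is the inner boundary [25].

5. In the critical FK model, crossing probabilities of rectangles of bounded aspect ratio are bounded away from zero and one, uniformly in the boundary conditions (Theorem 1 of Ref. [26]). By duality and the FKG inequality, the annulus between concentric squares of sides $n$ and $3n$ has no open crossing with probability at least $c$, whatever the state of the other edges.

*Deriving Eq. (9).* Fact 2 gives $\langle S_U^2\rangle_{\beta_c}\le Cr^{15/4}$. Apply Eq. (A2) to $S_U^{2p}$ and then fact 1. The prefactor in Eq. (A2) is at most $e^p$.

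*Deriving Eq. (7).* Take a box of radius $n=\lceil2L/K^8\rceil$. By facts 3 and 4, correlations with sites outside it are at most $8ne^{-4K}\le1/N$. By fact 2, those with sites inside it sum to at most $Cn^{7/4}$. Hence

$$
\langle S_B^2\rangle_\beta\le CL^{15/4}K^{-14}=C\psi^2/K^2.
$$

Fact 1 and a union bound over the blocks give Eq. (7).

*Deriving Eq. (8).* For $\beta\ge\beta_c$, fact 2 and the Griffiths inequalities give $\langle m^2\rangle_\beta\ge cL^{-1/4}$. By fact 1 and Hölder's inequality, $\langle m\rangle_\beta^2\ge\langle m^2\rangle_\beta/3$. This is the second claim.

For the first claim, we work at $\beta_c$. Inside each block, choose concentric squares $U\subset U'$ of sides $n\ge L/(10K^2)$ and $3n$. Let $\Sigma$ be the sum of the squared sizes of the FK clusters formed by the edges within $U$.

With free boundary conditions on $U$, we have $\mathbb E\Sigma=\langle S_U^2\rangle\ge cn^{15/4}$ and $\mathbb E\Sigma^2\le\langle S_U^4\rangle\le3(\mathbb E\Sigma)^2$. The Paley–Zygmund inequality gives $\Sigma\ge cn^{15/4}$ with probability at least $1/12$. This event is increasing, so the bound holds under every boundary condition.

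Call the block *active* if this event occurs and no open path joins $U$ to the boundary of $U'$. By fact 5, a block is active with probability at least $c$, conditionally on all edges outside $U'$.

In an active block, the clusters meeting $U$ stay inside the block. Their total spin is a symmetric sum of independent signs with variance at least $\Sigma$. By the Paley–Zygmund inequality and symmetry, $|S_B|\ge cn^{15/8}>2\psi$ with probability at least $1/24$, whatever the signs of all other clusters. Different active blocks involve disjoint sets of clusters. Therefore

$$
\rho_{\beta_c}(\Psi\le2\psi)\le(1-c)^{K^4}.
$$

Passing to $\beta\le\beta_c+K/L$ by Eq. (A2) takes the square root of this bound and multiplies it by $e^{CK^3}$. This proves Eq. (8).

## APPENDIX B: CALCULATIONS FROM SEC. V B

We prove Eq. (18). A flip is called *legal* if the spin is untied. The idea of moving a small facilitating pattern around comes from kinetically constrained models [27], and the variance bound uses canonical paths [28].

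*Flipping an arbitrary spin.* Let $y_0,\dots,y_k$ be a self-avoiding path, and suppose that $y_0$ has three neighbors off the path that all carry $+1$. Then $y_k$ can be flipped by fewer than $2^{k+1}$ legal flips on the path, with all other spins restored.

This holds for $k=0$, because $y_0$ is never tied. For $k>0$, flip $y_k$ directly if it is untied. Otherwise, flip $y_{k-1}$ by induction, which unties $y_k$. Then flip $y_k$, and flip $y_{k-1}$ back.

Let $\ell=K^{23}$. A *comb* is a translate of the strip $\{1,\dots,\ell\}\times\{-1,0,1\}$ together with the *teeth* $(3k,2)$, for $0<3k<\ell$. A tooth is *free* if its three neighbors outside the comb carry $+1$. Fix the spins outside a comb, and suppose that tooth $k_0$ is free.

For a configuration $\xi$ on the comb, let $\xi^{[k]}$ be obtained by setting the four neighbors of $(3k,0)$ to $+1$. Let $\xi^x$ denote $\xi$ with spin $x$ flipped. Starting from the free tooth, the rule above connects $\xi$ and $\xi^{[k_0]}$ in $O(1)$ legal flips.

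In $\xi^{[k]}$, the rule can flip any site of the comb whose column is at distance between $2$ and $8$ from $3k$. The path runs from $(3k,0)$ along the middle row and then vertically. In particular, we can pass from $\xi^{[k]}$ to $\xi^{[k\pm1]}$ by creating the new pattern and using it to restore the sites of the old one.

Hence $\xi$ and $\xi^x$ are connected by $O(\ell)$ legal flips: create the pattern, move it near $x$, flip $x$, move it back and erase it. Each intermediate state differs from $\xi$ only at $x$ and at $O(1)$ sites near the pattern.

*Variance on one comb.* Let $\rho$ be the conditional Gibbs distribution on the comb. Join any two configurations $\gamma$ and $\gamma'$ by correcting their disagreements from left to right in this way. The path has length $O(\ell^2)$.

Suppose that the path makes a flip from the state $\zeta$ while correcting $x$. Consider the hybrid that agrees with $\gamma'$ before $x$ and with $\gamma$ from $x$ on. It is determined by $\zeta$, the site $x$, the position of the pattern and $O(1)$ further bits. Together with the complementary hybrid $\bar\xi$, it determines $(\gamma,\gamma')$.

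Only $O(1)$ bonds cross the cut at $x$, so $\rho(\gamma)\rho(\gamma')\le C\rho(\zeta)\rho(\bar\xi)$. The total weight of the paths through a given flip, counted with multiplicity, is therefore at most $C\ell^2\rho(\zeta)$. The Cauchy–Schwarz inequality along the paths gives

$$
\operatorname{var}g\le C\ell^4\sum_x\big\langle\mathbf 1_{\{x\text{ untied}\}}[g(\zeta^x)-g(\zeta)]^2\big\rangle\le C\ell^5\sum_\kappa\|g-\Pi_\kappa g\|^2. \tag{B1}
$$

Here $\Pi_\kappa$ is the orthogonal projection that averages over the untied spins of color $\kappa$ in the comb. The last step uses that $\Pi_\kappa g$ is invariant under legal flips of that color, and that a single flip changes $\rho$ by a bounded factor.

Apply Eq. (B1) to mean-zero functions in the range of $\Pi_{\mathrm w}$. This shows that $\Pi_{\mathrm b}\Pi_{\mathrm w}$ has norm at most $1-c\ell^{-5}$ on mean-zero functions.

*Many combs.* Let $V$ be a union of disjoint, mutually non-adjacent combs. Condition on the spins outside $V$, and suppose that every comb has a free tooth. The conditional distribution is a product over the combs.

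Each operator $\Pi_{\mathrm b}\Pi_{\mathrm w}$ fixes the constants and preserves their orthogonal complement. So the tensor product of these operators also has norm at most $1-c\ell^{-5}$ on mean-zero functions. Let $\Pi^V_\kappa$ be the tensor product of the $\Pi_\kappa$. Orthogonal projections satisfy $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$. Applied on the mean-zero subspace, this gives

$$
\operatorname{var}g\le C\ell^5\sum_\kappa\|g-\Pi_\kappa^Vg\|^2.
$$

The range of $\Pi^V_\kappa$ contains the space defining $d_\kappa$. After averaging over the outside spins, each norm on the right is thus bounded by $d_\kappa(g)$.

The teeth of a comb have disjoint triples of outside neighbors. Each triple is all $+1$ with conditional probability at least $c$, given all other spins. Hence some comb lacks a free tooth with probability at most $Ne^{-c\ell}$. For $0\le g\le1$, we conclude that

$$
\big\langle\operatorname{var}(g\mid\text{spins outside }V)\big\rangle_\beta\le C\ell^5\big[d_{\mathrm b}(g)^2+d_{\mathrm w}(g)^2\big]+Ne^{-c\ell}. \tag{B2}
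$$

Finally, cover the torus by combs, each of which meets or is adjacent to $O(1)$ others. A greedy coloring groups them into $O(1)$ sets $V$ of the above kind. Given the other color, the spins of color $\kappa$ are independent, so the projections that average them over the different sets $V$ commute. It follows that $e_\kappa(g)^2$ is at most the sum over these sets of the left-hand side of Eq. (B2). Since $C\ell^5\le\Lambda$ and $CNe^{-c\ell}\le\varepsilon$, this proves Eq. (18). ∎
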